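# An algorithm with ratio below 3/2 to add links to a tree to obtain a low cost 2-connected graph

Claude

*Autonomous unpublished manuscript*

***Abstract.*** *Given a tree $T$ and a set $L$ of links with arbitrary nonnegative rational costs, the problem* NC-WTAP *asks for a cheapest set $F\subseteq L$ that makes $T+F$ 2-node-connected. To our knowledge, the best published approximation ratio for it is 2, obtained in 1981. We give a deterministic polynomial-time algorithm with ratio $3/2-\delta$, where $\delta=10^{-17}$. There is no restriction on the degrees or on the costs, and $T$ may be replaced by any connected graph.*

## 1. Introduction

In the augmentation problems of [Eswaran and Tarjan 1976], the connectivity of a graph must be increased by buying extra edges, called *links*. The basic case starts from a tree, and it is NP-hard both for edge-connectivity (WTAP) and for node-connectivity (NC-WTAP). Both versions admit ratio 2 [Frederickson and Ja'Ja' 1981]. For WTAP, this was lowered to $1+\ln 2+\varepsilon$ and $1.5+\varepsilon$ by [Traub and Zenklusen 2021, Traub and Zenklusen 2022], and to $1.49$ by [Cohen-Addad et al. 2026]. For NC-WTAP, we know of published improvements only for uniform costs: $1.91$ [Nutov 2021], $1.892$ [Angelidakis et al. 2023] and $1.8596$ [Hyatt-Denesik et al. 2023].

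Much of the progress on WTAP rests on *up-links*, which join a node to one of its ancestors. [Azevedo and Wakabayashi] gave an integral formulation and a fast algorithm for NC-WTAP with up-links only, and asked whether this case has applications like those of its edge counterpart. We extend their formulation to all links and use it to prove the following.

**Theorem 1.** *There is a deterministic polynomial-time $(3/2-10^{-17})$-approximation algorithm for* NC-WTAP.

The same ratio holds for making any connected graph 2-connected: take a spanning tree and treat the other edges as links of cost zero.

The value $3/2$ is what local search gives when the two halves of a link are replaced separately, as in [Traub and Zenklusen 2022]. To go below it, we show that a constant fraction of the recently bought links can be replaced *entirely*, at almost no loss to the other replacements. The margin is tiny and the polynomial has a very large degree; we optimize neither.

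Witness sets and a potential that counts them come from [Traub and Zenklusen 2022]; see also [Byrka et al. 2013]. Gaining from the complete removal of a set is an idea used for set cover by [Gupta et al. 2023], and objectives that change over time appear in [Feldman 2021]. Lemma 6 is a version of a known decomposition theorem. The main new ingredients are Lemmas 2 and 5.

## 2. A formulation with locally comparable costs

In a rooted tree, *below* and *above* mean proper descendant and proper ancestor. Consider a rooted tree $\Gamma$, whose non-root nodes we call *demands*. A *link* $\ell$ is a path of $\Gamma$ with at least one edge and a cost $c(\ell)$. Its highest node $a(\ell)$ is its *apex*, and the components of $\ell-a(\ell)$ are its *legs*.

- If $\ell$ has one leg, it is an *up-link*. It *passes* all nodes of that leg.
- If $\ell$ has two legs, it is *bent*. The highest nodes of the legs are its *tops*. It passes all other nodes of its legs, and it has a *rung*, an edge joining its tops.

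A multiset $X$ of links *secures* a demand $w$ if a path of rungs of $X$, possibly empty, joins $w$ to a demand passed by a link of $X$. A *solution* secures all demands. Without bent links, this is the covering formulation of [Azevedo and Wakabayashi].

A *stub* at $w$ is an up-link that passes only $w$. An instance is *$K$-balanced* if, for every bent link $\ell$, it contains

- a stub of cost at most $Kc(\ell)$ at every child of $a(\ell)$, and
- for each leg on which $\ell$ passes some demand, a *leg copy*: an up-link of cost $c(\ell)$ that passes exactly the demands passed by $\ell$ on this leg.

We assume that the NC-WTAP instance is feasible, has $n\ge3$ nodes, and has optimum $\mathrm{opt}>0$.

**Lemma 2.** *For every $\varepsilon>0$ there is a $K$ for which one can build, in polynomial time, a constant number of $K$-balanced instances with the following properties. Their costs are polynomially bounded positive integers, up to scaling. Any solution to one of them can be efficiently turned into a feasible augmentation of no greater cost. One of them has a solution of cost at most $(1+\varepsilon)^2\mathrm{opt}$.*

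*Proof.* Let $c^*$ be the least value such that the links of cost at most $c^*$ are feasible. A minimal augmentation has at most $n$ links, so $c^*\le\mathrm{opt}\le nc^*$. Delete the links of cost above $nc^*$, and round the other costs up to positive multiples of $\varepsilon c^*/n$, which we take as the unit. This loses a factor of at most $1+\varepsilon$.

Let $m=\lceil4/\varepsilon\rceil$ and $K=2^m$. We build one instance for each $\sigma\in\{0,\dots,m-1\}$. Put $\theta_j=2^\sigma K^j$. Let $j_0$ be the last index with $\theta_{j_0}<1$, and $j_1$ the first with $\theta_{j_1}\ge\max c$.

Root $T$ at a leaf $r$. For an internal node $v$, consider the graph $H_v$ on the components of $T-v$, with an edge for each link joining two of them. Its vertices are identified with the children of $v$ and a vertex $*$ for the component of $r$. A link set is feasible exactly when it connects every $H_v$. The *level-$j$ clusters* at $v$ are the components of $H_v-*$ formed by the edges of cost at most $\theta_j$. At level $j_0$ they are the children of $v$.

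Obtain $\Gamma$ from $T-r$ by inserting the clusters of levels $j_0+1,\dots,j_1$ between each $v$ and its children. The parent of a cluster is the next-level cluster containing it, or $v$ at level $j_1$. A link with incomparable ends becomes the path of $\Gamma$ between them. A link from $x$ to an ancestor $v$ becomes the path from $x$ to the child of $v$ in $T$ that lies above $x$.

Give each link the cost $c(\ell)+2\theta(\ell)$, where $\theta(\ell)$ is the largest $\theta_j<c(\ell)$. Add the leg copies and, at each level-$j$ cluster with $j<j_1$, a stub of cost $\theta_{j+1}$. The apex of a bent link is a cluster of some level $j+1$, and then $c(\ell)>\theta_j$. So the instance is $K$-balanced.

Take a feasible augmentation and a nonempty set of sibling demands. The set corresponds to a set of vertices of some $H_v-*$, and some link of the augmentation leaves that set in $H_v$. In $\Gamma$, this link passes one of the demands or has a rung leaving the set. Hence the augmentation is a solution. The average of $\theta(\ell)$ over $\sigma$ is at most $2c(\ell)/m$, which gives the last property.

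Conversely, take a solution, replace leg copies by their links, and let $F$ be the set of links other than the added stubs. Fix $v$. Let $\kappa_j$ count the components avoiding $*$ in the subgraph of $H_v$ formed by $F$ and by the edges of $H_v-*$ of cost at most $\theta_j$. A level-$j_1$ cluster has no added stub and no rung. So a link of $F$ passes it and joins it to $*$, and $\kappa_{j_1}=0$. Kruskal's algorithm therefore connects $H_v$ at an extra cost of at most $\sum_{j<j_1}\theta_{j+1}\kappa_j$.

A component counted by $\kappa_j$ is a union of level-$j$ clusters that is closed under rungs, so one of these clusters is passed. If an added stub passes it, that stub costs $\theta_{j+1}$. Otherwise it is passed by a link $\ell\in F$ that is an edge of this component. The apex of $\ell$ has level at least $j+2$, so $c(\ell)>\theta_{j+1}$. Each $\ell$ is charged at one node $v$ and at most once per level, for a total of at most $2\theta(\ell)$. Thus the stubs and the cost increments pay for the repair. ∎

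## 3. A local search algorithm for NC-WTAP

Fix a $K$-balanced instance with polynomially bounded positive integer costs. A *state* consists of a multiset $N$ of *new* links and a multiset of *old* links, each old link having one or two *live* legs. We require:

- **(S1)** $N$ secures the tops of all its bent links.
- **(S2)** The demands can be ordered so that each one is (i) secured by $N$, or (ii) passed on a live leg, or (iii) the top of a live leg of a bent link whose other top comes earlier.

By (S2), the links of a state form a solution.

For each demand $w$ that satisfies only (iii), choose one such leg and say that it *enters* $w$. The *span* of a live leg consists of the demands it passes or enters. Assign each demand that lies in a span to the leg whose span contains it and extends highest, breaking ties by a fixed order. The demands assigned to a leg form its *witness*. A leg that loses a demand also loses all higher ones, so the witnesses are disjoint vertical paths, possibly empty.

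A *move* is a triple $(X,P,D)$, where $X$ is a set of links, $P\subseteq N$, and $D$ is a set of live legs. We require $N-P+X$ to secure

- all demands secured by $N$,
- the tops of all bent links of $X$, and
- the witnesses of all legs of $D$.

To *apply* the move, kill the legs in $D$, delete $P$ and the old links left without live legs, and add $X$ to $N$. When $N=\varnothing$, we may instead add $X$ as old links with all legs live. In both cases we get a state. To see (S2), list first the demands secured by $N-P+X$, in breadth-first order along rungs, and then the others in their previous order.

The *load* of a multiset of links is the largest number of them that contain a common node. The load of a move is that of $X+P$.

**Lemma 3.** *For fixed $h$, given weights $\omega\ge0$ on the live legs and numbers $\gamma,\mu\ge0$, one can find in polynomial time a move of load at most $h$ that maximizes the* gain *$\omega(D)+\gamma c(P)-\mu c(X)$.*

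*Proof.* Label each node $v$ with the at most $h$ links of $X$ and $P$ that contain it, and with a bit telling whether the witness containing $v$, if any, belongs to a leg of $D$. Labels of adjacent nodes must agree on their common links and witnesses. The label of $v$ determines which children of $v$ are secured by $N-P+X$. So every constraint involves only a node and its parent. Count each link at its apex and each nonempty witness at its highest node, and put all legs with empty witness in $D$. Bottom-up dynamic programming finds a best labeling. ∎

The analysis rests on the next theorem, proved in Sections 4 and 5. Throughout, $\lambda=1/200000$.

**Theorem 4.** *For every integer $k\ge3$ there is an $h=h(k)$ with the following property. Consider a $K$-balanced instance, a solution $O$, a state, weights $\omega\ge0$ on its live legs with sum $\Omega$, and $\mu\ge0$. There are moves $(X_i,P_i,D_i)$ of load at most $h$ such that*

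$$\sum_i c(P_i)\ge\lambda c(N),\qquad \sum_i\big(\omega(D_i)-\mu c(X_i)\big)\ge\Big(1-\frac2k\Big)\Omega-\Big(1+\frac{2K+1}k\Big)\mu c(O).$$

Let $x$ and $y$ be the costs of the old links with one and with two live legs. For $0<s\le1$, define

$$\beta=2s-s^2,\qquad\gamma=1-\lambda+\lambda s,\qquad\mu=\min\{\beta,\gamma\},\qquad \Psi_s=sx+\beta y+\gamma c(N).$$

Note that $\Psi_1$ is the cost of the state, and that $\mu=\beta$ for $s\le1-\lambda$ and $\mu=\gamma$ otherwise. A live leg of $\ell$ gets weight $\omega=s\,c(\ell)$ if it is the only one, and $\omega=(\beta-s)c(\ell)$ otherwise. Since $\beta\le2s$, each move of Algorithm 1 lowers $\Psi_s$ by at least its gain.

Set $\varepsilon=10^{-18}$ and take $K$ from Lemma 2. Choose $k$ with $1+(2K+1)/k\le(1+\varepsilon)(1-2/k)$, and let $h=h(k)$.

**Algorithm 1:** Algorithm for a $K$-balanced instance

```
Input:  A K-balanced instance.
Output: A solution.
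make every link old, with all legs live;  N ← ∅
for s = ε, 2ε, ..., 1 do
    while some move of load at most h has positive gain do
        apply it, adding X as old links if s ≤ 1−λ, and as new links otherwise
        recompute the witnesses and their weights
return the links of the state
```

*Proof of Theorem 1.* Run Algorithm 1 on each instance of Lemma 2 and return the cheapest resulting augmentation. Let $O$ be an optimal solution of one of these instances. When the inner loop ends, no move of Theorem 4 has positive gain. Hence

$$\Omega+\lambda\gamma c(N)\le(1+\varepsilon)\mu c(O). \tag{1}$$

For a fixed state, $\Omega=sx+2(s-s^2)y$. As $s\le\gamma$, we get

$$s\,\frac{\partial\Psi_s}{\partial s}=\Omega+\lambda s\,c(N)\le(1+\varepsilon)\mu c(O).$$

The function $\Psi_s$ is concave in $s$. So passing from $s$ to $s+\varepsilon$ raises it by at most $\varepsilon(1+\varepsilon)g(s)c(O)$, where

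$$g(s)=\mu/s=\min\{2-s,\ \lambda+(1-\lambda)/s\}.$$

After the first iteration, $N=\varnothing$ and (1) gives $\Psi_\varepsilon\le2\Omega\le4\varepsilon(1+\varepsilon)c(O)$. Since $g$ is decreasing, the final cost is at most $(1+\varepsilon)(4\varepsilon+\int_0^1g)\,c(O)$. Substituting $u=1-s$,

$$\int_0^1g(s)\,ds=\frac32-\int_0^\lambda\frac{\lambda u-u^2}{1-u}\,du\le\frac32-\frac{\lambda^3}6 .$$

As $\lambda^3/6>2\cdot10^{-17}$, the ratio is at most $(1+\varepsilon)^3(3/2-\lambda^3/6+4\varepsilon)<3/2-10^{-17}$.

The potential stays polynomially bounded, and every gain is an integer multiple of $\lambda\varepsilon^2$. Thus the states have polynomial size and the number of moves is polynomial. ∎

## 4. Replacing a constant fraction of the new links

Fix a state and a solution $O$, and regard the links of $O$ and of $N$ as distinct copies.

An *atom* is a pair $(X,P)$, with $P\subseteq N$, whose links have a connected union. We identify it with this subtree, whose highest node is its apex. Each atom is declared *closed* or *pending*. For a pending atom $A$, let $H(A)$ be the set of children of the apex that lie in $A$. We require that no link of $A$ passes a node of $H(A)$, and that the rungs of $X$ connect $H(A)$. For a closed atom, put $H(A)=\varnothing$. The atom *settles* all its nodes except the apex and $H(A)$.

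A family of atoms is *sound* if, for every subfamily with union $(X,P)$, the multiset $N-P+X$ secures all demands that $N$ secures or that an atom of the subfamily settles.

**Lemma 5.** *There is a sound family of atoms, each of load $O(k^2)$, with the following properties. Each link of $O$ lies in exactly one set $X$. The other links of the sets $X$ are stubs of total cost at most $(K/k)c(O)$. The sets $P$ are disjoint and have total cost at least $\lambda c(N)$.*

The proof occupies this section. We use a standard fact.

**(F)** *A connected hypergraph with at least $k$ edges, each of size at most $t$, has a partition of its edges into connected sets of sizes between $k$ and $(2t+1)k$.*

Indeed, chain the edges at each vertex to get a spanning tree on the edges with degrees at most $2t$. Repeatedly cut off a lowest subtree with at least $k$ nodes, and add the remainder to the last one.

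### 4.1. Duties, blocks and groups

Order links by *reach*: a smaller depth of the apex gives a greater reach, up-links beat bent links at equal depth, and remaining ties are broken in a fixed way. If two links pass a demand, the one of greater reach passes every higher demand that the other passes.

**Duties.** On each leg of a link $f\in N$, take the lowest demand, if any, that is passed both by $f$ and by a link of $N$ of greater reach. Call the link of $N$ of greatest reach that passes it a *dominator* of $f$. Color $N$ greedily with three colors so that each link differs from its at most two dominators. Let $P_0$ be the costliest class.

Among the links of $N$ passing a demand, the first in reach is a dominator of the second. Therefore:

$$\text{a demand passed by two links of }N\text{ is passed by a link of }N-P_0. \tag{2}$$

Grow a breadth-first forest along the rungs of $N$ from the demands that $N$ passes. If a demand is reached through the rung of $f$, call it the *head* of $f$. The *duties* of $f\in P_0$ are its head, if any, and the demands passed by $f$ and by no other link of $N$.

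By (2) and induction along the forest, the following holds for $P\subseteq P_0$.

**(R)** *Suppose that each duty of each $f\in P$ is joined by a possibly empty path of rungs of $X$ to a demand passed by $N-P+X$. Then $N-P+X$ secures all demands secured by $N$.*

Distinct links have disjoint duties. The *owner* of a node $v$ is the link having the lowest duty at or above $v$, if there is one. If $v$ lies on a leg of $f$, at or below a duty of $f$, then $f$ owns $v$. This holds because a demand passed by $f$ is not a duty of another link.

**Blocks.** For each node $v$, consider the multigraph formed on its children by the rungs of $O$. By (F), split each component with at least $k$ edges into connected *large blocks* of $k$ to $5k$ edges. Give each large block a stub at one of its vertices, costing at most $K/k$ times the block.

Every other component, even a single vertex, is a *small block*. Since $O$ is a solution, a small block has a vertex passed by $O$. Fix one as its *gate*. For each demand $w$, fix a block $B(w)$ containing it.

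Call a duty *marked* if it is the highest duty on its leg and is not a head. In each block $B$, pair up all but at most one of the marked duties $w$ with $B(w)=B$, using edge-disjoint paths of $B$. This is possible in any connected graph.

No link passes two siblings, so these pairs define a loopless graph on $P_0$ with degrees at most two. Let $P_1$ be the costliest class of a 3-coloring of this graph. Then $c(P_1)\ge c(N)/9$.

**Groups.** The links of $P_1$ whose heads $w$ have the same block $B(w)$ form a *group*. Each link of $P_1$ without a head is a group by itself. A group $G$ has at most $5k+1$ members, with a common apex $a(G)$.

A block $B$ on the children of $v$ has at most three *claimants*: the group of its heads, the group of its unpaired marked duty, and the group of the owner of $v$. Any group with an unpaired duty $w$ is a claimant of $B(w)$. Indeed, if $w$ is not the highest duty on its leg, then its link owns the parent of $w$.

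### 4.2. Services

For each duty $w$ of $f\in P_1$, define a *service* as follows.

1. If $w$ is paired, the service is its pairing path.
2. Otherwise, if $B(w)$ is large, it is $B(w)$ with its stub. If $B(w)$ is small and its gate is passed by $N-P_1$, it is $B(w)$.
3. Otherwise $f$ *calls* at the gate $q$ of $B(w)$. If some link of $O$ passes $q$ and has its apex at or below $a(f)$, the service is $B(w)$ with one such *short link*. If not, it is $B(w)$ with a *request* at $q$.

By (2), a gate at which a call is made is passed by at most one link of $N$. A request will be filled by a link of $O$ that passes $q$. Such a link has its apex above $a(f)$, so it passes all nodes of the leg of $f$ above $w$.

A service *covers* $w$, the duties on the same leg that its links pass, and, if it has a request, all higher duties on that leg. These form an interval of the duties on the leg. Once the requests are filled, covered duties meet the hypothesis of (R) for any $P\subseteq P_1$. In case 1, this is because the other end of the path is passed by a link outside $P_1$.

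On each leg, keep an inclusion-minimal set of services covering all its duties, and discard the others. Then each duty is covered at most twice, and there is at most one request. The *core* of a group is the set of links of $O$ in the services of its members.

A service is *outer* if it covers one of the two highest duties on its leg. Each leg has at most two outer services. Every link in a non-outer service of $f$ has its apex on that leg, at or below the highest duty. So **$f$ owns the apexes of the links in its non-outer services**.

**Claim 1.** *At most six services of a leg have a link containing a given node $v$.*

*Proof.* Extend the leg to $a(f)$, and let $z$ be its node nearest to $v$. Every link in the service of $w$ contains the parent of $w$, so it contains $z$ if it contains $v$. If $z$ is at or below $w$, the service then covers the first duty at or above $z$. Otherwise it covers one of the last two duties below $z$. Each of these three duties is covered at most twice. ∎

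**Claim 2.** *Let $e\in O$ pass a demand $q$. At most 7 groups with apex above $q$ call at a gate that lies at or below $q$ and is passed by $e$. Moreover, every link of $O$ lies in at most 18 cores.*

*Proof.* Only claimants of a block call at its gate. So at most three of these groups call at $q$, and at most three call at the highest such gate $q'$ below $q$. A member of one of these groups that calls at a still lower gate passes $q'$, and at most one link of $N$ does so. This gives 7.

Apply this bound to the highest demand passed on each leg of a link. It shows that the link is a short link for at most 14 groups. It also lies in at most one block, which has at most three claimants, and in at most one pairing path, which at most one group uses. ∎

### 4.3. A random selection

Within each group, identify requests at the same gate. If one requested gate lies below another, redirect the higher request to the lower gate. A link that fills the lower request also passes the higher gate. The requests $(G,q)$ of a group $G$ now have pairwise incomparable gates.

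Let $E_q$ be the set of links of $O$ that pass $q$. Let $\Sigma_q$ be the tree formed by their nodes at or below $q$. A node of $\Sigma_q$ with at least two children is *branching*.

Make the following choices independently.

- Each group is *active* with probability $\pi=1/400$.
- Each request $(G,q)$ chooses a uniformly random *pick* in $E_q$.
- Each link of $O$ gets a uniformly random color in $\{0,1,2\}$. Its legs are numbered starting from 1.

Different requests of one group have different picks, as their gates are incomparable.

The pick $e$ of $(G,q)$ is *blocked* if some active group $G'\ne G$ satisfies one of these conditions.

- **(B1)** The core of $G'$ contains $e$.
- **(B2)** $a(G')$ is above $q$, and $G'$ has a request at a gate passed by $e$ at or below $q$.
- **(B3)** A member of $G'$ passes $q$.
- **(B4)** $G'$ picks $e$ at a gate above $q$, and its core meets $E_q$.
- **(B5)** $G'$ picks $e$ at a gate $q'$ below $q$, and $\Sigma_q$ has a branching node above $q'$ and at or below $a(G')$.

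**Claim 3.** *The pick of a given request is blocked with probability at most $58\pi$.*

*Proof.* For a fixed $e$, conditions (B1), (B2) and (B3) involve at most $18+7+1$ groups.

At most $18|E_q|$ cores meet $E_q$, and each group has at most one request above $q$. So (B4) involves a fixed list of at most $18|E_q|$ requests.

For (B5), the branching nodes of $\Sigma_q$ have at most $2|E_q|$ children in total. For such a child $u$, consider the segment from $u$ down to the first node that is branching or a leaf. Some link of $E_q$ passes this whole segment. By Claim 2, the segment holds at most 7 requests of groups with apex above $u$. Every request relevant to (B5) is counted in this way, which gives a fixed list of at most $14|E_q|$ requests.

The pick of $(G,q)$ is uniform in $E_q$ and independent of the choices of other groups. So it equals the pick of an active request on these lists with probability at most $32\pi$. ∎

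The *leader* of a group is its unblocked pick of greatest reach, if it has an unblocked pick. A member $f$ of an active group is *accepted* if the following hold.

- **(A1)** For each outer service of $f$, with duty $w$, no other claimant of $B(w)$ is active, and the short link, if any, lies in the core of no other active group.
- **(A2)** The at most two picks that fill the requests of $f$ are unblocked.
- **(A3)** The leader, if any, has color 0. Every other pick of $f$ has the color of its leg that contains the gate.

Given that the group is active, (A1) or (A2) fails with probability at most $2\big(2(3+18)+58\big)\pi=1/2$. Condition (A3) prescribes at most three colors, and colors played no earlier role. So $f$ is accepted with probability at least $\pi/54$. Fix an outcome in which the accepted links cost at least

$$\frac{c(N)}{9\cdot400\cdot54}\ge\lambda c(N).$$

### 4.4. The atoms

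For a group with accepted members, its *body* consists of these members, their services, and their picks other than the leader. A body is connected. We form the atoms as follows, with the accepted members making up the sets $P$.

- A body without a leader is a closed atom.
- A leader $e$, together with all bodies that it leads, is an atom.
- Each remaining link $e\in O$ is an atom.

In the last two cases, the atom is pending exactly when $e$ is bent. It remains to verify three properties.

**Each link of $O$ is used once.** Suppose that $e$ lies in services of accepted members of two different groups. By (A1), it is not the short link of an outer service of either. The two services are not both non-outer, since $a(e)$ has one owner. So one of them is outer and uses $e$ as an edge of a block $B$, and by (A1) the other group is not a claimant of $B$. The other service is therefore outer and is a pairing path. By symmetry both are pairing paths. This is impossible, since these paths are edge-disjoint and each serves at most one link of $P_1$.

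By (B1), an unblocked pick lies in the core of no other active group. It is not in the core of its own group $G$, as its apex is above $a(G)$. The colors keep leaders apart from the other picks.

Finally, suppose that $e$ is a non-leader pick in two bodies, for requests $(G,q)$ and $(G',q')$. By (A3), both gates lie on one leg, say with $q'$ at or below $q$. By (B2), $a(G')$ is at or below $q$. The leader of $G'$ has greater reach than $e$, so it also passes $q$. Its gate is incomparable with $q'$, so $\Sigma_q$ branches above $q'$ and at or below $a(G')$. Then (B5) blocks $e$, a contradiction.

In particular, each stub is used in at most one atom, which gives the stated cost.

**The family is sound.** By (R), every union of atoms keeps secured all that $N$ secures. By (S1), this includes the legs of all links of $N$. So only the tops of bent links of $O$ need attention.

A link in a block or pairing path is joined by rungs to a duty, so its tops are secured. A bent short link of $f$ has a top on a leg of $f$, so the same holds.

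Consider a bent non-leader pick $e'$ of $G$, with leader $e$, and its top at or above $a(G)$. Since $e$ has greater reach, either $e$ passes this top or it is also a top of $e$. In the first case, both tops of $e'$ are secured. In the second, $e$ is bent, both tops lie in $H(A)$, and the rung of $e'$ meets that of $e$. If $e$ is bent, the order by reach also excludes an up-link with apex $a(e)$ from the atom. So the pending atoms satisfy their definition, and the family is sound.

**The load is $O(k^2)$.** By Claim 1, each body has load $O(k^2)$. It suffices to show that at most eight bodies with the same leader $e$ contain a given node.

Consider the bodies whose groups $G_1,G_2,\dots$ pick $e$ on one leg, at gates $q_1,q_2,\dots$ listed from the bottom. By (B2), $a(G_i)$ is above $q_i$ and at or below $q_{i+1}$. We claim that the body of $G_i$ avoids $q_{i-2}$ and has no node above $q_{i+2}$, whenever these gates exist.

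For the upper bound, only non-leader picks extend above $a(G_i)$. If one of them passed $q_{i+1}$, then (B5) would block $e$ for $G_{i+1}$. So its apex is at or below the parent of $q_{i+1}$, and hence at or below $q_{i+2}$.

For the lower bound, non-leader picks avoid the subtree of $q_i$, since their gates are incomparable with $q_i$. A member of $G_i$ that contained $q_{i-1}$ would pass it, contradicting (B3) for $G_{i-1}$. So the members avoid the subtree of $q_{i-1}$. A link of a service has its apex on a member. If it contained $q_{i-2}$, its apex would thus be above $q_{i-1}$, and it would be a link of $O$ passing $q_{i-2}$. This contradicts (B4) for $G_{i-2}$, and the claim follows.

A body that contains a node $v$ also contains the node nearest to $v$ on the leg extended to $a(e)$. By the claim, at most four bodies of this leg do so. This completes the proof of Lemma 5. ∎

## 5. From atoms to moves

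The next lemma is a version of the decomposition theorem of [Traub and Zenklusen 2021], which builds on [Cohen and Nutov 2013] and was extended to subtrees by [Ravi et al. 2023]. We include a proof of the form that we need.

**Lemma 6.** *Let $\mathcal A$ be a family of subtrees covering the edges of a rooted tree, and let $\mathcal W$ be a family of edge-disjoint vertical paths with nonnegative weights. Then $\mathcal A$ has a partition into classes with connected unions, such that each node lies in at most $2^k$ members of a class, and the paths not covered by a single class have at most a $1/k$ fraction of the weight.*

*Proof.* Order $\mathcal A$ by decreasing depth of the apex. For each $W\in\mathcal W$, take a cover of its edges whose last member is as early as possible, and make it inclusion-minimal. This last member, the *cap* of $W$, contains the top edge of $W$. The other members have their apexes at interior nodes of $W$; make them children of the cap. The paths are edge-disjoint, so each subtree gets at most one parent, and we obtain a forest.

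Classify the paths by the depth of their caps in this forest, modulo $k$. For the paths of a lightest residue, cut their children from the cap. The resulting trees are the classes. They have connected unions and at most $k$ levels, and every other path is covered by one class.

Fix a node $v$ and a class. Let $\mathcal A_v$ consist of the members containing $v$ and their ancestors in the class. Their apexes lie on the path $R$ from $v$ to the root. Each $B\in\mathcal A_v$, together with its descendants, covers $R$ from $v$ to its apex. It suffices to show that each $A\in\mathcal A_v$ has at most two children in $\mathcal A_v$.

Suppose that two such children $B,B'$ come from different paths $W,W'$, with the apex of $B$ below that of $B'$. By disjointness, $W$ ends at or below the apex of $B'$. The children of $A$ that come from $W$ cover $W$ up to the apex of $B$. The rest is covered by $B'$ and its descendants. All these precede $A$, contradicting the choice of the cap. So all the children in $\mathcal A_v$ come from one path $W$.

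Let $z$ be the lowest node of $W\cap R$. Each of these children either contains $v$, or is the cap of a path whose top edge lies on $R$ below $z$. In both cases it contains $z$. A minimal cover of a path has at most two members through any node. ∎

*Proof of Theorem 4.* Start with the atoms of Lemma 5, of load at most $t=O(k^2)$.

**Merging at each apex.** For each node $v$, consider the hypergraph of the sets $H(A)$ of the pending atoms with apex $v$. Use (F) to split each component with at least $k$ edges into connected parts of $k$ to $(4t+1)k$ atoms. Merge each part, with one stub at one of its vertices, into a closed atom. Every pending atom with apex $v$ contains a bent link of $O$ with that apex. So these stubs cost at most $(K/k)c(O)$ in total.

Merge each remaining component into one pending atom. The family is still sound, its loads are at most some $t'=t'(k)$, and the sets $H(A)$ are now disjoint.

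Moreover, for each pending atom $A$, some node of $H(A)$ is settled by another atom. Indeed, some link of $O$ passes a node of $H(A)$ or has a rung leaving $H(A)$. This link cannot lie in a pending atom with the same apex as $A$.

**An auxiliary tree.** For each pending atom $A$ with apex $v$, insert a node $g_A$ as a child of $v$ and the parent of all nodes of $H(A)$. Regard $A$ as a subtree with apex $g_A$. Every other atom that meets $H(A)$ now contains the edge $e_A=g_Av$. The atoms cover all edges of the new tree. Also, a union of atoms that contains $A$ and the edge $e_A$ secures $H(A)$.

**Two partitions.** Represent each nonempty witness by the parent edges of its demands in the new tree, together with the edges $e_A$ between them. These are edge-disjoint vertical paths. Apply Lemma 6 with the weights $\omega$. The paths lost have weight at most $\Omega/k$.

Next, regard each class as one subtree. For each pending atom $A$, attach a new leaf to $g_A$ and put it only in the class containing $A$. Let $W_A$ consist of the new edge and $e_A$. Its weight is $\mu c(A\cap O)$ plus the weight of the witnesses whose highest demand lies in $H(A)$. Apply Lemma 6 to these edge-disjoint paths. The paths lost have weight at most $(\Omega+\mu c(O))/k$.

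**The moves.** Each final class gives a pair $(X,P)$. Put each live leg in the set $D$ of one class for which $N-P+X$ secures its witness, if there is such a class.

Suppose that a witness was not lost in the first partition, and that it does not end in a set $H(A)$ with $W_A$ lost. Consider the final class that covers it. Each demand of the witness is settled by an atom of the class, or lies in $H(A)$ for an atom $A$ of the class. In the latter case the class contains $e_A$, which belongs to the path of the witness or to the covered path $W_A$. So the witness is secured.

A bent link of $X$ can have unsecured tops only if it lies in a pending atom $A$ with $W_A$ lost. Replace each such link by its leg copies. This changes no secured demand, does not raise the load, and adds at most $c(A\cap O)$ to the cost for that atom. Now every $(X,P,D)$ is a move. Summing over the classes,

$$\sum\big(\omega(D)-\mu c(X)\big)\ \ge\ \Omega-\frac\Omega k-\frac{\Omega+\mu c(O)}k-\mu\Big(1+\frac{2K}k\Big)c(O),$$

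and $\sum c(P)\ge\lambda c(N)$ by Lemma 5.

Finally, in the auxiliary tree a node $v$ lies in at most $4^k$ atoms of a class. In $\Gamma$, it also lies in the pending atoms $A$ of the class with apex $v$. If there are two or more of these, then by connectivity all their edges $e_A$ belong to the class. Each atom contains at most $2t'$ such edges. So the load is at most $h=4^kt'(1+2t')$. ∎

## 6. Conclusion

Up-links can drive a local search for node-connectivity as they do for edge-connectivity, and the resulting ratio is strictly below $3/2$. Our margin is roughly $\lambda^3/6$, so a better constant in Lemma 5 directly gives a better ratio. We do not reach the ratio $1.49$ known for WTAP. It remains open whether NC-WTAP is harder to approximate than its edge version.

## References

Angelidakis, H., Hyatt-Denesik, D., and Sanità, L. (2023). Node connectivity augmentation via iterative randomized rounding. *Math. Program.*, 199:995–1031.

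Azevedo, G. M. de and Wakabayashi, Y. An efficient algorithm to add up-links to a rooted tree to obtain a minimum cost 2-connected graph. Universidade de São Paulo.

Byrka, J., Grandoni, F., Rothvoß, T., and Sanità, L. (2013). Steiner tree approximation via iterative randomized rounding. *J. ACM*, 60(1).

Cohen, N. and Nutov, Z. (2013). A $(1+\ln2)$-approximation algorithm for minimum-cost 2-edge-connectivity augmentation of trees with constant radius. *Theoret. Comput. Sci.*, 489–490:67–74.

Cohen-Addad, V., Drygala, M., Klein, N., and Svensson, O. (2026). A strong linear programming relaxation for weighted tree augmentation. arXiv:2603.29582.

Eswaran, K. P. and Tarjan, R. E. (1976). Augmentation problems. *SIAM J. Comput.*, 5(4):653–665.

Feldman, M. (2021). Guess free maximization of submodular and linear sums. *Algorithmica*, 83:853–878.

Frederickson, G. N. and Ja'Ja', J. (1981). Approximation algorithms for several graph augmentation problems. *SIAM J. Comput.*, 10(2):270–283.

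Gupta, A., Lee, E., and Li, J. (2023). A local search-based approach for set covering. In *Proceedings of SOSA 2023*.

Hyatt-Denesik, D., Jabal Ameli, A., and Sanità, L. (2023). Finding almost tight witness trees. In *Proceedings of ICALP 2023*.

Nutov, Z. (2021). 2-node-connectivity network design. In *Approximation and Online Algorithms*, volume 12806 of *Lecture Notes in Comput. Sci.*, pages 220–235.

Ravi, R., Zhang, W., and Zlatin, M. (2023). Approximation algorithms for Steiner tree augmentation problems. In *Proceedings of SODA 2023*.

Traub, V. and Zenklusen, R. (2021). A better-than-2 approximation for weighted tree augmentation. In *Proceedings of FOCS 2021*, pages 1–12.

Traub, V. and Zenklusen, R. (2022). Local search for weighted tree augmentation and Steiner tree. In *Proceedings of SODA 2022*, pages 3253–3271.
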